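# Optimal Inference for Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression relates a response in a metric space to Euclidean predictors. Existing significance tests for general metric spaces are consistent when the gain $D$ in the regression objective is of larger order than $n^{-1/2}$, whereas the F-test only needs $D\gg n^{-1}$. We show that generality does not force this loss. We construct global and partial tests whose asymptotic validity requires no geometric assumption. With entropy exponent $\eta\in[0,1)$ and growth exponent $\gamma\ge2$, the global test detects $D\gg n^{-\gamma/\{2(\gamma-1+\eta)\}}$. Under quadratic curvature, the partial test detects gains of larger order than $n^{-1/(1+\eta)}$. Matching lower bounds show that both rates are minimax. In Hadamard spaces with two-sided quadratic curvature, a variant of the global test attains $n^{-1}$ without any entropy condition. A further variant remains valid in every separable metric space and has exactly the local asymptotic power of the F-test in the Gaussian linear model.

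## 1 Introduction

Networks, compositions, distributions and trees are often treated as random objects $Y$ in a metric space $(\Omega,d)$. Global Fréchet regression (Petersen and Müller, 2019) describes their dependence on a predictor $X\in\mathbb R^p$ by minimizing a weighted expected squared distance. For real responses it is linear regression.

A basic question is whether the predictors, or some of them, have any effect. Song, Dubey, Müller and Petersen (2026) gave the first global and partial tests for general metric spaces, calibrated with random multipliers. They measure the effect by the gain $D$ in the regression objective. Their Theorems 2 and 4 give power tending to one against $D\ge a_n$ when $n^{1/2}a_n\to\infty$. In a linear model this requires slopes much larger than $n^{-1/4}$. They describe the loss as a cost of generality, and ask for more efficient tests on manifolds and Hadamard spaces.

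Tests that use a particular geometry exist for distributions (Petersen et al., 2021), covariance matrices (Xu and Li, 2025) and several samples on a manifold (Pal, 2026). For general spaces, Cai et al. (2026) extended the multiplier approach to conditional Fréchet means, again with local power at the scale $n^{-1/2}$. Kurisu et al. (2026) obtained confidence regions and two-sample tests that are consistent against fixed alternatives, and Miyazaki (2026) constructed confidence sets for Fréchet mean sets. Liu et al. (2026) test conditional independence, which is a different null hypothesis. We know of no earlier minimax rate for the testing problems of Song et al.

We determine these rates. The table gives conditions for power tending to one, with assumptions labeled as in Song et al. Each condition in the last column is sharp.

| Problem and assumptions | Song et al. | This paper |
|---|---|---|
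| Global, (G1)–(G4) | $n^{1/2}a_n\to\infty$ | $\liminf n^{1/2}a_n>0$ |
| The same, with growth exponent $\gamma$ | $n^{1/2}a_n\to\infty$ | $n^{\gamma/\{2(\gamma-1+\eta)\}}a_n\to\infty$ |
| Partial, (G1)–(G4), (P1)–(P5) | $n^{1/2}a_n\to\infty$ | $n^{1/(1+\eta)}a_n\to\infty$ |

We also treat the Hadamard and smooth cases that they raise.

Several ingredients are known. Studentized loss differences on held-out data give confidence sets for minimizers in Takatsu and Kuchibhotla (2025), following Robins and van der Vaart (2006). Lundborg et al. (2024) use sample splitting to avoid the $n^{-1/4}$ loss for real responses. The exponent in our upper bounds is familiar from M-estimation (Schötz, 2019), and the lower bounds use the mixture method (Ingster and Suslina, 2003). For barycenters we use the stability argument of Escande (2023) and Brunel and Serres (2025). The efficient test combines the statistic of Hansen (1982) with the projection idea of Chaudhuri and Zivot (2011).

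Section 2 introduces notation. Section 3 presents the tests, their optimality and the two geometric refinements, and Section 4 discusses limitations. Proofs are in the Supplement.

## 2 Preliminaries

Let $(\Omega,d)$ be separable and $(X,Y)\sim P$. The predictor lies in a fixed compact convex set $\mathcal D\subset\mathbb R^p$ and has mean $\mu$ and invertible covariance $\Sigma$. Write $\tilde x=(1,x^\top)^\top$ and
$$M(\omega,x)=E\{s(X,x)d^2(\omega,Y)\},\qquad s(z,x)=1+(z-\mu)^\top\Sigma^{-1}(x-\mu).$$
The objective $M$ is affine in $x$. Its minimizer over $\omega$ is the regression function $m_\oplus(x)$, and $\omega_\oplus=m_\oplus(\mu)$ is the Fréchet mean. The excess objective and the effect size are
$$\Delta(\omega,x)=M(\omega,x)-M(m_\oplus(x),x),\qquad D(P)=E\,\Delta(\omega_\oplus,X).$$

Split $n$ independent observations into three parts of size $N=\lfloor n/3\rfloor$.

1. The predictors in the first part are the *locations* $x_1,\dots,x_N$, with average $\bar x$.
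2. The second part gives the sample Fréchet regression $\hat m_\oplus$ and the *fits* $\hat m_i=\hat m_\oplus(x_i)$.
3. The third part, denoted $(X_j,Y_j)_{j\le N}$, gives
$$M_N(\omega,x)=\frac1N\sum_js_j(x)d^2(\omega,Y_j),\qquad s_j(x)=1+(X_j-\bar X)^\top\hat\Sigma^{-1}(x-\bar X).$$

Here $\hat\Sigma$ has divisor $N$, and $\hat m_\oplus$ minimizes the analogue of $M_N$ for the second part. Fits are assumed measurable, and any point is used where no minimizer exists. If a predictor sample covariance is singular, we do not reject. When needed, levels are outer probabilities and powers are inner probabilities.

**Example 1** (Finite-dimensional spaces). Consider graph Laplacians with the Frobenius metric, compositions on a sphere, or BHV tree space. For some $C$ and $q$, every ball of radius $\delta$ in these spaces is covered by $(C/\epsilon)^q$ balls of radius $\epsilon\delta$, for all $0<\epsilon\le1$.

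**Example 2** (Hadamard spaces). Complete CAT(0) spaces include Hilbert spaces and the Wasserstein space of univariate distributions. In such a space, every law $\nu$ with a second moment has a unique barycenter $b$, and
$$\int\{d^2(\omega,y)-d^2(b,y)\}\,d\nu(y)\ge d^2(\omega,b)\quad\text{for all }\omega\tag{1}$$
(Sturm, 2003, Propositions 4.3 and 4.4).

## 3 Inference

### 3.1 Test of global regression effect

The null hypothesis is
$$H_0^G:\ \text{a single point }\omega_\oplus\text{ minimizes }M(\cdot,X)\text{ almost surely}.$$
When minimizers are unique, this says $m_\oplus(X)=\omega_\oplus$ almost surely. Under $H_0^G$ no fitted curve can improve on $\omega_\oplus$ in the population. We therefore reject when the fits improve significantly on every constant.

With residuals $e_j(\omega)=d^2(\omega,Y_j)-M_N(\omega,X_j)$, define
$$S_i(\omega)=M_N(\omega,x_i)-M_N(\hat m_i,x_i),\quad \psi_{ij}(\omega)=s_j(x_i)\{e_j(\omega)-e_j(\hat m_i)\},\quad d_i(\omega)=d(\omega,\hat m_i).\tag{2}$$
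Let $\bar S,\bar\psi_j,\bar d$ be their averages over $i$, and let $\hat\sigma^2(\omega)=N^{-1}\sum_j\bar\psi_j(\omega)^2$. For $\alpha\in(0,1/2)$, let $z$ be the upper $\alpha$-quantile of $N(0,1)$. With $\kappa_n=1/\log n$, put
$$T_n(\omega)=N^{1/2}\bar S(\omega)-z\hat\sigma(\omega)-\kappa_n\bar d(\omega).$$
The last term protects against degenerate variances. For a fixed search radius $\rho\in(0,\infty]$, the rejection region is
$$\mathcal R_{n,G}=\{T_n(\omega)>0\text{ for all }\omega\text{ with }d(\omega,\hat m_\oplus(\bar x))\le\rho\}.$$

The following assumptions are imposed uniformly over a class $\mathcal P$ of laws.

**(A1)** The smallest eigenvalue of $\Sigma$ is at least $\lambda_0>0$, and $Ed^4(o,Y)\le C_0$ for some $o=o(P)\in\Omega$.

**(A2)** The minimizer $m_\oplus(x)$ exists for all $x\in\mathcal D$. For each $\epsilon>0$ there is $\Delta_*(\epsilon)>0$ such that $\Delta(\omega,x)\ge\Delta_*(\epsilon)$ whenever $d(\omega,m_\oplus(x))\ge\epsilon$.

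**(A3)** Let $\mathcal G_{x,\delta}$ consist of the functions $g_{x,\omega}(x',y)=s(x',x)\{d^2(\omega,y)-d^2(m_\oplus(x),y)\}$ with $d(\omega,m_\oplus(x))\le\delta$. For some $\eta\in[0,1)$ and $\delta_0\in(0,1]$, the bracketing numbers satisfy
$$\int_0^1\{1+\log N_{[]}(\epsilon\delta,\mathcal G_{x,\delta},L_2(P))\}^{1/2}d\epsilon\le C_1\delta^{-\eta}\qquad(x\in\mathcal D,\ \delta\le\delta_0).$$

**(A4)** The sample minimizers exist, and one of the following holds:

- (i) $\sup_xd(\hat m_\oplus(x),m_\oplus(x))=o_P(1)$ and $\rho\le\delta_0/2$;
- (ii) bounded sets are totally bounded, $o$ does not depend on $P$, and $\rho=\infty$.

**(A5)** For some $\gamma\ge2$ and $c_1>0$, $\Delta(\omega,x)\ge c_1d^\gamma(\omega,m_\oplus(x))$ whenever $d(\omega,m_\oplus(x))\le\delta_0$.

**Remark 1.** The hypotheses of Theorem 2 of Song et al. imply (A1)–(A4) for small $\rho$. Their (G1), (G3) and covariance condition give (A1) and (A2). Their (G4) bounds the entropy of the larger class $\bigcup_x\mathcal G_{x,\delta}$. Their (G2) confines the fits to totally bounded sets with high probability, which gives the consistency in (A4)(i); see Section S.1.

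**Remark 2.** Under (A1), condition (A3) holds with $\eta=0$ in Example 1, because $|g_{x,\omega}-g_{x,\omega'}|\le C\{1+d(o,y)\}d(\omega,\omega')$ on $\mathcal G_{x,\delta}$. For closed convex subsets of a Hilbert space, the projection inequality gives (A2) and (A5) with $\gamma=2$.

**Theorem 1.** *Assume (A1). If $\rho=\infty$, or if (A2) and (A4)(i) hold, then*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P\cap H_0^G}P(\mathcal R_{n,G})\le\alpha.$$

With $\rho=\infty$, validity therefore needs no entropy bound, uniqueness or consistency. For the power, define
$$r_n=n^{-\gamma/\{2(\gamma-1+\eta)\}}.$$

**Theorem 2.** *Assume (A1)–(A4). Then $\inf\{Q(\mathcal R_{n,G}):Q\in\mathcal P,\ D(Q)\ge a_n\}\to1$ in each of the following cases:*

*(a) $\liminf n^{1/2}a_n>0$;*

*(b) (A5) holds and $a_n/r_n\to\infty$.*

The test uses neither $\eta$ nor $\gamma$. Since $\eta<1$, the rate $r_n$ is always polynomially smaller than $n^{-1/2}$. For graph Laplacians it equals $n^{-1}$ under (A1) alone.

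### 3.2 Test of partial effect

Let $X=(X^{(1)},X^{(2)})$ and $\mathcal D=\mathcal D_1\times\mathcal D_2$. A superscript $(0)$ marks quantities for the base model, which uses $X^{(1)}$ only. The null hypothesis and effect size are
$$H_0^P:\ M(\cdot,X)\text{ and }M^{(0)}(\cdot,X^{(1)})\text{ have a common minimizer almost surely},$$
$$D_{2|1}(P)=E\,\Delta(m_\oplus^{(0)}(X^{(1)}),X).$$

Add to each quantity in (2) its counterpart for the base model, obtaining $S_i^P$, $\psi_{ij}^P$ and $d_i^P$. With $\hat\sigma_i^2(\omega)=N^{-1}\sum_j\psi^P_{ij}(\omega)^2$ and $\inf\emptyset=\infty$, set
$$T_n^P=\frac1N\sum_i\ \inf_{\omega:\,d_i^P(\omega)\le\rho}\{N^{1/2}S_i^P(\omega)-z\hat\sigma_i(\omega)-\kappa_nd_i^P(\omega)\},\qquad\mathcal R_{n,P}=\{T_n^P>0\}.$$
The unknown null regression function is thus removed by a separate minimization at each location. The power result also uses an upper curvature bound.

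**(A6)** $\Delta(\omega,x)\le c_2d^2(\omega,m_\oplus(x))$ whenever $d(\omega,m_\oplus(x))\le\delta_0$.

**Theorem 3.** *Assume (A1).*

*(a) If $\rho=\infty$, or if (A2) and (A4)(i) hold for both models, then $\limsup_n\sup_{P\in\mathcal P\cap H_0^P}P(\mathcal R_{n,P})\le\alpha$.*

*(b) Suppose that (A2)–(A5) hold for both models with $\gamma=2$, and that (A6) holds for the full model. If $n^{1/(1+\eta)}a_n\to\infty$, then $\inf\{Q(\mathcal R_{n,P}):Q\in\mathcal P,\ D_{2|1}(Q)\ge a_n\}\to1$.*

The curvature conditions in (b) are exactly (P5) of Song et al. Their Theorem 4 is therefore improved by a power of $n$ with no added assumption on the laws.

### 3.3 Optimality

For a possibly randomized test $\varphi_n$ and a null law $P_0$, let
$$\pi_n=\inf\{E_Q\varphi_n:Q\in\mathcal P,\ D(Q)\ge a_n\}-E_{P_0}\varphi_n.$$

**Theorem 4.** *Fix any predictor law on $\mathcal D$ with invertible covariance, and let $a_n>0$. Each statement below holds for some compact metric space and some class $\mathcal P$ with this predictor law. The class satisfies (A1)–(A4) and, uniformly, (G1)–(G4) of Song et al. Under $P_0\in\mathcal P$, the variables $X$ and $Y$ are independent.*

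*(a) Given $a_n$ with $\liminf n^{1/2}a_n=0$, the class can be chosen so that $\liminf\pi_n\le0$ for all tests.*

*(b) Given $\gamma\ge2$ and $\eta\in[0,1)$, the class can be chosen to satisfy (A3) and (A5) with these exponents, and so that $\limsup\pi_n\le0$ for all tests and all $a_n=o(r_n)$. For $\gamma=2$, it can also be chosen to satisfy the hypotheses of Theorem 3(b), with $D_{2|1}=D$.*

Thus none of the conditions on $a_n$ in Theorems 2 and 3 can be relaxed in general. This holds even for a known design and a simple null. The laws used are correctly specified, in that $m_\oplus$ is the conditional Fréchet mean.

### 3.4 Hadamard spaces

The weights $s_j(x)$ can be negative, so the sample objective need not be convex in a Hadamard space. They are positive near the center of the design. We show that two-sided curvature forces a fixed fraction of any effect to appear there.

Let $R$ be the diameter of $\mathcal D$ and fix $0<\tau\le\lambda_0/(4R^2)$. Let $\mathcal R_{n,\tau}$ be the global test with $\rho=\infty$ and locations $x_i^\tau=\bar x+\tau(x_i-\bar x)$.

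**Theorem 5.** *Under (A1), $\mathcal R_{n,\tau}$ satisfies the conclusion of Theorem 1.*

*(a) Let $\Omega$ be a Hadamard space. Assume (A1), (A2), (A5) with $\gamma=2$, and (A6). If $na_n\to\infty$, then $\inf\{Q(\mathcal R_{n,\tau}):Q\in\mathcal P,\ D(Q)\ge a_n\}\to1$.*

*(b) Condition (A6) cannot be dropped. There is a class on a two-dimensional Hadamard space that satisfies the other assumptions of (a) and has the following property. For every $n$, every level $\alpha$ test has worst-case power at most $\alpha$ against $D\ge1/432$.*

Part (a) has no entropy condition. By Theorem 4(b), it fails in general metric spaces.

### 3.5 Local asymptotic power

Fix $q\ge1$ and arbitrary maps $\phi_\omega:\mathbb R^q\to\Omega$ with $d(\phi_\omega(v),\omega)\le\|v\|$. Exponential maps are natural at smooth points, and constant maps may be used elsewhere. Let $t=n^{-2}$ and $f(v)=d^2(\phi_\omega(v),Y)$. With coordinate vectors $\mathbf e_k$, define
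$$\zeta_k=\frac{f(t\mathbf e_k)-f(-t\mathbf e_k)}{2t},\qquad w_k=\frac{f(t\mathbf e_k)+f(-t\mathbf e_k)-2f(0)}{2t},$$
$$h_{kl}=\frac{f(t\mathbf e_k+t\mathbf e_l)-f(t\mathbf e_k)-f(t\mathbf e_l)+f(0)}{t^2}.$$

Let $\hat H$ be the average of $\tilde X\otimes h$ over the first $\lfloor n/\log n\rfloor$ observations. Let $\mathbb P'$ average over the other $n'$ observations, and put
$$\xi=\sqrt{n'}\,\mathbb P'(\tilde X\otimes\zeta),\qquad\hat V=\mathbb P'\{(\tilde X\otimes\zeta)(\tilde X\otimes\zeta)^\top\}+\kappa_nI,$$
$$W_n(\omega)=\min_{b\in\mathbb R^q}(\xi-\hat Hb)^\top\hat V^{-1}(\xi-\hat Hb).$$
Set $W_n(\omega)=0$ instead if $\hat H$ has rank below $q$ or $\mathbb P'\|w\|>1/n$. The second rule switches the score statistic off where the loss has a kink.

Write $\alpha=\alpha_1+\alpha_2$ with $\alpha_1\ge0$ and $\alpha_2>0$. Compute $T_n$ at level $\alpha_1$, taking $z=\log n$ if $\alpha_1=0$. With $c_*$ the upper $\alpha_2$-quantile of $\chi^2_{pq}$, define
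$$\mathcal R_n^*=\{\text{for every }\omega\in\Omega,\ T_n(\omega)>0\text{ or }W_n(\omega)>c_*\}.$$

Call a null law $P$ *regular* if the following conditions hold.

- (A1)–(A3), (A4)(ii) and (A5) hold with $\eta=0$ and $\gamma=2$.
- The map $\omega(u)=\phi_{\omega_\oplus}(u)$ is bi-Lipschitz from a neighborhood of $0$ onto a neighborhood of $\omega_\oplus$. In these coordinates, $(u,v)\mapsto\phi_{\omega(u)}(v)$ is $C^3$ near the origin.
- On a fixed neighborhood of $0$, $F(u)=d^2(\omega(u),Y)$ is almost surely $C^3$. Its first three derivatives are bounded there by a variable with a fourth moment.
- $V=\operatorname{var}\{\tilde X\otimes\nabla F(0)\}$ is invertible.

**Theorem 6.** *(a) Under (A1) alone, $\mathcal R_n^*$ satisfies the conclusion of Theorem 1.*

*(b) Let $P$ be regular, and suppose $\int\{n^{1/2}(dQ_n^{1/2}-dP^{1/2})-\tfrac12\ell\,dP^{1/2}\}^2\to0$. Put $H=E\{\tilde X\otimes\nabla^2F(0)\}$, $\vartheta=E\{\ell\,\tilde X\otimes\nabla F(0)\}$ and $\lambda=\min_b(\vartheta-Hb)^\top V^{-1}(\vartheta-Hb)$. Then*
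$$\liminf_nQ_n(\mathcal R_n^*)\ge\Pr\{\chi^2_{pq}(\lambda)>c_*\}.$$
*If $\alpha_1=0$, the power converges to the right-hand side.*

In particular, for $\alpha_1=0$ the size tends to exactly $\alpha$ at regular laws. Now take $\Omega=\mathbb R$, $\phi_\omega(v)=\omega+v$ and $Y=\beta_0+n^{-1/2}\beta^\top(X-\mu)+\varepsilon$, with independent $\varepsilon\sim N(0,\sigma^2)$. Then $\lambda=\beta^\top\Sigma\beta/\sigma^2$, so for $\alpha_1=0$ the limiting power is that of the F-test. Any fixed $\alpha_1>0$ retains Theorem 2 under (A4)(ii), and the resulting loss in local power vanishes as $\alpha_1\downarrow0$.

## 4 Discussion

The $n^{-1/2}$ threshold of multiplier tests comes from adding noise of that order. The noise in a held-out comparison of two objects is at most of order $n^{-1/2}$ times their distance, and this is enough to reach the minimax rate.

The tests of Sections 3.1 and 3.2 can be conservative, whereas the multiplier tests have exact asymptotic size. Our tests also require global minimization over candidate objects. When bounded sets are not totally bounded, the power guarantees in Theorems 2 and 3 need a search radius of at most $\delta_0/2$. All guarantees are asymptotic, and we have not studied finite-sample performance. Theorems 5 and 6 concern the global test only.

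## Supplement

### S.1 Basic bounds

Constants, $o_P$ and $O_P$ are uniform over $\mathcal P$, and "whp" means with probability tending to one uniformly. Write $m=m_\oplus$, $\bar m=m(\bar x)$, $|\omega|_x=d(\omega,m(x))$ and $\operatorname{av}=N^{-1}\sum_i$. Let $P_N$ be the empirical law of the third part and $\Delta_N(\omega,x)=M_N(\omega,x)-M_N(m(x),x)$.

The triangle inequality gives
$$|d^2(\omega,y)-d^2(\omega',y)-d^2(\omega,\omega')|\le2d(\omega,\omega')d(\omega',y).\tag{S1}$$
Under (A1), $s$ is bounded and Lipschitz, and $\sup_{j,x}|s_j(x)-s(X_j,x)|=O_P(n^{-1/2})$. Both population and sample weights average to one. Taking $\omega'=o$ in (S1) shows that all population minimizers, and whp all sample minimizers, lie within distance $C$ of $o$. Hence
$$\big|\Delta(\omega,x)-|\omega|_x^2\big|\le C|\omega|_x,\tag{S2}$$
and whp the same holds for $\Delta_N$, for all $\omega$ and $x$. Comparing the objectives at $x$ and $x'$ gives
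$$\Delta(m(x'),x)\le C\|x-x'\|\,d(m(x),m(x')).\tag{S3}$$

By (A2) and (S2), for each $\epsilon>0$ the ratio $\Delta(\omega,x)/|\omega|_x^2$ is bounded above and away from zero on $|\omega|_x\ge\epsilon$. So (A5) with $\gamma=2$ and (A6) extend to all $\omega$, after changing $c_1$ and $c_2$.

In either case of Theorem 2, for every fixed $L$,
$$\sup_{x,\omega}\{Ln^{-1/2}|\omega|_x-\tfrac14\Delta(\omega,x)\}=o(a_n).\tag{S4}$$
Indeed, for each $\epsilon>0$ the expression is eventually negative on $|\omega|_x\ge\epsilon$, so the supremum is $o(n^{-1/2})$. Under (A5), maximizing over $|\omega|_x$ bounds it by $Cn^{-\gamma/\{2(\gamma-1)\}}\le Cr_n$. For $L=O_P(1)$, the supremum is therefore $o_P(a_n)$.

Let $K$ lie within bounded distance of $o$ and have covering numbers bounded uniformly in $P$. A finite net, (S1) and Chebyshev's inequality give
$$\sup_{\omega\in K,\,x\in\mathcal D}|M_N(\omega,x)-M(\omega,x)|=o_P(1).\tag{S5}$$
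By (S3) and (A2), the functions $m$ are equicontinuous, so $m(\mathcal D)$ is such a set. Under uniform (G2), the fits lie in another such set with arbitrarily high probability. Applying (S5) to the union, and then (A2), gives the consistency claimed in Remark 1.

### S.2 Validity

Consider a finite collection of locations in $\mathcal D$ and pairs $(\omega_i,\omega_i')$, with one point of each pair within distance $C$ of $o$. Form $\bar S,\hat\sigma,\bar d$ with these pairs in place of $(\omega,\hat m_i)$. Let $\bar S^*$ be $\bar S$ with $M$ in place of $M_N$.

**Lemma S.1.** *Assume (A1).*

*(a) Whp, $\hat\sigma\le C\bar d$ simultaneously for all such collections.*

*(b) Uniformly over nonrandom collections, $\bar S-\bar S^*=O_P(n^{-1/2}\bar d)$, and for each fixed $z>0$,*
$$P\{N^{1/2}(\bar S-\bar S^*)>z\hat\sigma+\kappa_n\bar d\}\le\Pr\{N(0,1)>z\}+o(1).$$

*The same holds when the quantities $\bar S,\bar S^*,\bar\psi_j,\bar d$ of the full and base models are added.*

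*Proof.* All terms vanish if $\bar d=0$, so let $\bar d>0$. By (S1) there are constants $k_i=\pm d^2(\omega_i,\omega_i')$ for which
$$U(y)=\bar d^{-1}\operatorname{av}\tilde x_i\{d^2(\omega_i,y)-d^2(\omega_i',y)-k_i\}$$
satisfies $\|U(y)\|\le C\{1+d(o,y)\}$. Here the average is over the collection.

Let $G=E\tilde X\tilde X^\top$ and $\Theta=G^{-1}E\tilde XU^\top$, with sample versions $\hat G$ and $\hat\Theta$. Since $s_j(x)=\tilde x^\top\hat G^{-1}\tilde X_j$,
$$(\bar S-\bar S^*)/\bar d=\operatorname{tr}(\hat\Theta-\Theta)=P_N\{(U-\Theta^\top\tilde X)^\top\hat G^{-1}\tilde X\},$$
$$\bar\psi_j/\bar d=\{U(Y_j)-\hat\Theta^\top\tilde X_j\}^\top\hat G^{-1}\tilde X_j.$$
Least squares residuals have empirical norm at most that of $U$, which proves (a).

For (b), put $\psi=(U-\Theta^\top\tilde X)^\top G^{-1}\tilde X$ and $\sigma^2=E\psi^2$. Then $E\psi=0$ and $E\psi^4\le C$. Both $\hat G^{-1}-G^{-1}$ and $\hat\Theta-\Theta$ are $O_P(n^{-1/2})$, so
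$$N^{1/2}(\bar S-\bar S^*)/\bar d=N^{1/2}P_N\psi+O_P(n^{-1/2}),\qquad\hat\sigma^2/\bar d^2=\sigma^2+O_P(n^{-1/2}).$$
This gives the first claim, and also $\hat\sigma/\bar d=\sigma+O_P(n^{-1/4})$.

It remains to bound $P(N^{1/2}P_N\psi>z\sigma+\kappa_n/2)$. If $\sigma<\kappa_n^2$, Chebyshev's inequality gives the bound $4\kappa_n^2$. Otherwise the Berry–Esseen inequality gives the normal tail at $z$ plus $C\kappa_n^{-6}n^{-1/2}$.

For two models, normalize by the total $\bar d$ and add the two expansions. ∎

**Proof of Theorems 1 and 3(a).** Condition on the first two parts. Under $H_0^G$, the point $\omega_\oplus$ minimizes every $M(\cdot,x_i)$. By affinity it also minimizes $M(\cdot,x)$ at every convex combination $x$ of the locations. So $\bar S^*\le0$ for the pairs $(\omega_\oplus,\hat m_i)$, and Lemma S.1 gives
$$P\{T_n(\omega_\oplus)>0\}\le\alpha+o(1).\tag{S6}$$
The search set contains $\omega_\oplus$ always if $\rho=\infty$, and whp under (A4)(i). This proves Theorem 1. The same argument gives the validity claim in Theorem 5.

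Under $H_0^P$, evaluate the $i$th infimum at a common minimizer $\omega_i$. Whp all these points are admissible. By Minkowski's inequality, $\operatorname{av}\hat\sigma_i(\omega_i)$ is at least the $\hat\sigma$ of the combined collection. Again $\bar S^*\le0$, and Lemma S.1 applies. ∎

### S.3 Power

Let $\Omega_x=\{|\omega|_x\le\delta_0\}$ under (A4)(i), and $\Omega_x=\Omega$ under (A4)(ii). Define
$$R_L(x)=\sup_{\omega\in\Omega_x}\{|\Delta_N-\Delta|(\omega,x)+Ln^{-1/2}|\omega|_x-\tfrac12\Delta(\omega,x)\}\ge0.$$

**Lemma S.2.** *In either case of Theorem 2, and for fixed $L$, the quantities $R_L(\bar x)$, $\operatorname{av}R_L(x_i)$ and $\operatorname{av}\Delta(\hat m_i,x_i)$ are $o_P(a_n)$.*

*Proof.* Under (A4)(ii), whp the expression in braces is negative for all $x$ and all $|\omega|_x>\delta_0$. Beyond a large fixed radius this follows from (S2). Within that radius it follows from (S5) and (A2).

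On $|\omega|_x\le\delta_0$, replacing estimated by true weights gives
$$|\Delta_N-\Delta|\le|(P_N-P)g_{x,\omega}|+O_P(n^{-1/2})|\omega|_x,$$
uniformly in $x$ and $\omega$. The locations are independent of $P_N$. By (S4) and Markov's inequality, the first two claims therefore follow from
$$\sup_xE\sup_{|\omega|_x\le\delta_0}\{|(P_N-P)g_{x,\omega}|-\tfrac14\Delta(\omega,x)\}=o(a_n).\tag{S7}$$

Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996) state that a class $\mathcal G$ with envelope $\bar g$ satisfies
$$\Big\|\sup_{\mathcal G}N^{1/2}|(P_N-P)g|\Big\|_4\le C\|\bar g\|_2\int_0^1\{1+\log N_{[]}(\epsilon\|\bar g\|_2,\mathcal G,L_2(P))\}^{1/2}d\epsilon+CN^{-1/4}\|\bar g\|_4.$$
Let $Z(\delta)$ be the supremum of $|(P_N-P)g|$ over $\mathcal G_{x,\delta\wedge\delta_0}$. For $\delta\le\delta_0$, take $\bar g=C\delta\{1+d(o,y)\}\ge\delta$. Then (A3) gives $\|Z(\delta)\|_4\le Cn^{-1/2}\delta^{1-\eta}$ for all $\delta>0$. We also use $(Z-a)_+\le Z^4/a^3$ for $a>0$.

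In case (a), split the supremum at $|\omega|_x=\epsilon$. The left side of (S7) is at most $Cn^{-1/2}\epsilon^{1-\eta}+Cn^{-2}\Delta_*(\epsilon)^{-3}$. Since $\epsilon$ is arbitrary, it is $o(n^{-1/2})$.

In case (b), put $\delta_n=r_n^{1/\gamma}$, so that $n^{-1/2}\delta_n^{1-\eta}=r_n$. Splitting into dyadic shells bounds the left side of (S7) by
$$EZ(\delta_n)+\sum_{k\ge1}\frac{EZ(2^k\delta_n)^4}{\{c_12^{(k-1)\gamma}r_n/4\}^3}\le Cr_n\sum_{k\ge0}2^{k(4-3\gamma)}\le Cr_n.$$
This proves (S7).

The same bounds hold for $R_0'$, the version of $R_0$ computed from the second part. Whp $\hat m_i\in\Omega_{x_i}$ for every $i$, and its sample excess objective on that part is nonpositive. Hence $\Delta(\hat m_i,x_i)\le2R_0'(x_i)$, which gives the last claim. ∎

**Proof of Theorem 2.** Use Lemma S.1(a), the triangle inequality and the affinity of $M_N$ in $x$. For a constant $L$, whp $N^{-1/2}T_n(\omega)\ge I_1(\omega)+I_2-I_3$ for all $\omega$, where
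$$\begin{aligned}I_1(\omega)&=\Delta_N(\omega,\bar x)-Ln^{-1/2}|\omega|_{\bar x},\\ I_2&=\operatorname{av}\{\Delta_N(\bar m,x_i)-Ln^{-1/2}|\bar m|_{x_i}\},\\ I_3&=\operatorname{av}\{\Delta_N(\hat m_i,x_i)+Ln^{-1/2}|\hat m_i|_{x_i}\}.\end{aligned}$$
Apply Lemma S.1(b) conditionally on the first two parts, followed by (S4). This gives
$$I_2\ge\tfrac34\operatorname{av}\Delta(\bar m,x_i)-o_P(a_n),\qquad I_3\le\tfrac54\operatorname{av}\Delta(\hat m_i,x_i)+o_P(a_n).\tag{S8}$$
Whp the search set lies in $\Omega_{\bar x}$, where $I_1\ge-R_L(\bar x)$. By Lemma S.2, $I_1(\omega)-I_3\ge-o_P(a_n)$ uniformly on the search set.

By affinity,
$$\operatorname{av}\Delta(\bar m,x_i)=\operatorname{av}\Delta(\omega_\oplus,x_i)-\Delta(\omega_\oplus,\bar x).$$
By (S3) and (S4), $\Delta(\omega_\oplus,\bar x)\le\frac14\Delta(\omega_\oplus,\bar x)+o_P(a_n)$, so this term is $o_P(a_n)$. The variables $\Delta(\omega_\oplus,x_i)$ are independent, lie in $[0,C]$ and have mean $D$. Their average exceeds $D/2$ except with probability at most $C/(nD)$. Since $na_n\to\infty$,
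$$\operatorname{av}\Delta(\bar m,x_i)\ge D/2-o_P(a_n).\tag{S9}$$
Thus $N^{-1/2}T_n(\omega)\ge3D/8-o_P(a_n)$ on the search set, and this is positive whp. ∎

**Proof of Theorem 3(b).** Apply Lemma S.1(a) at each single location, and Lemma S.2 to both models. The terms involving the fits are $I_3$ and its base counterpart, and both are at most $o_P(a_n)$ by (S8). Whp each admissible $\omega$ at $x_i$ belongs to $\Omega_{x_i}$ and to its base counterpart. Therefore
$$N^{-1/2}T_n^P\ge\tfrac12\operatorname{av}\inf_\omega\{\Delta(\omega,x_i)+\Delta^{(0)}(\omega,x_i^{(1)})\}-o_P(a_n).$$
Write $m_i^{(0)}=m^{(0)}(x_i^{(1)})$. By the global quadratic bounds of Section S.1, the $i$th infimum is at least
$$\frac{c_1}2d^2(m(x_i),m_i^{(0)})\ge\frac{c_1}{2c_2}\Delta(m_i^{(0)},x_i).$$
The variables $\Delta(m_i^{(0)},x_i)$ are independent, lie in $[0,C]$ and have mean $D_{2|1}$. As above, their average exceeds $D_{2|1}/2$ whp. ∎

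### S.4 Proof of Theorem 4

*The space.* Let $\mathcal K=\{1,2,\dots\}$ if $\eta>0$, and $\mathcal K=\{1\}$ if $\eta=0$. Put $l_0=9$ and $l_1=1$, and let $l_k=k^{-1/(2\eta)}$ for the other $k\in\mathcal K$.

For each finite nonempty $J\subset\mathcal K$, take a segment $\{(J,t):|t|\le l_{\max J}\}$. Glue these segments at $t=0$ to obtain a tree $A$ with its path metric.

Let $B=\{-1,1\}^{\{0\}\cup\mathcal K}$. Give it the ultrametric $d(y,y')=l_k$, where $k$ is the first index at which $y$ and $y'$ differ. Put $\chi_J(y)=\prod_{k\in J}y_k$.

Let $\Psi$ be an even, strictly convex $C^1$ function on $[-1,1]$ with $\Psi(0)=0$ and $\Psi'(1)=1$. On the disjoint union $\Omega=A\cup B$, set
$$d^2((J,t),y)=25+\Psi(t)-t\chi_J(y).$$

These cross distances lie in $[4.8,5.2]$, while distances within $A$ or within $B$ are at most $9$. The triangle inequality therefore reduces to the cross distance being 1-Lipschitz in each argument.

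- On $A$ its square is 2-Lipschitz, which suffices.
- On $B$, suppose that $y,y'$ first differ at $k$ and that $\chi_J(y)\ne\chi_J(y')$. Then $\max J\ge k$, so the square changes by $2|t|\le2l_k$, which also suffices.

The space is compact. For $\eta>0$ and $\epsilon\le1$, it is covered by $C2^k/\epsilon$ balls of radius $\epsilon$, with $k=\lceil\epsilon^{-2\eta}\rceil$.

*The laws.* Under $P_0$, let $Y$ be uniform on $B$ and independent of $X$. Choose a nonzero affine function $h$ with $Eh(X)=0$ and $|h|\le1$ on $\mathcal D$. Let $\mathcal P$ consist of the laws
$$dQ_{J,\theta}=\{1+\theta h(x)\chi_J(y)\}\,dP_0,\qquad0\le\theta\le\Psi'(l_{\max J}).$$
The conditional expected squared distance is affine in $x$, so it equals $M$. Orthonormality of the $\chi_J$ gives
$$M((J',t),x)=25+\Psi(t)-\theta h(x)\,t\,1\{J'=J\}.$$
On $B$ we have $M\ge81/2$, because the coordinate $y_0$ remains uniform. Hence $m(x)=(J,t_x)$ with $\Psi'(t_x)=\theta h(x)$, and
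$$D(Q_{J,\theta})=E\max_{|t|\le1}\{\theta h(X)t-\Psi(t)\}.\tag{S10}$$

*The assumptions.* Put $b(t,t')=\Psi(t)-\Psi(t')-\Psi'(t')(t-t')$. Then $\Delta=b(t,t_x)$ on segment $J$, $\Delta=b(t,0)+b(0,t_x)$ on the other segments, and $\Delta\ge15$ on $B$. Strict convexity and compactness give (A1), (A2), (A4) and (G1)–(G3) uniformly.

For $\Psi(t)=|t|^\gamma/\gamma$, integrating $|\Psi'(t)-\Psi'(t')|\ge2^{2-\gamma}|t-t'|^{\gamma-1}$ gives $b(t,t')\ge c|t-t'|^\gamma$. This yields (A5). For $\gamma=2$ we have $b=(t-t')^2/2$, so (A6) also holds.

The function $g_{x,\omega}$ is Lipschitz in $(x,\omega,m(x))$ for the supremum norm. For $\eta>0$, the class of all these functions thus has bracketing entropy $O(\epsilon^{-2\eta})$. For $\eta=0$, the class $\bigcup_x\mathcal G_{x,\delta}$ restricted to $\mathcal D\times B$ lies in a supremum-norm ball of radius $C\delta$ in a fixed finite-dimensional space. In both cases (A3) and (G4) follow.

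For the partial problem, take $h$ proportional to the residual of a coordinate of $X^{(2)}$ after linear regression on $X^{(1)}$. Then $M^{(0)}(\omega,x^{(1)})=M(\omega,\mu)$. So $D_{2|1}=D$, and the preceding checks also cover the base model.

*The testing bound.* Average $Q_{J,\theta}^{\otimes n}$ over the $2^{k-1}$ sets with $\max J=k$. By orthonormality, the chi-square divergence of this mixture from $P_0^{\otimes n}$ is
$$2^{1-k}[\{1+\theta^2Eh^2(X)\}^n-1]\le2^{1-k}(e^{n\theta^2}-1).$$
This tends to zero if $n\theta^2/k\to0$. In that case, the average power of any test exceeds its size by at most $o(1)$.

For (b), take $\Psi=|t|^\gamma/\gamma$, $\delta_n=r_n^{1/\gamma}$ and $k=\lfloor\delta_n^{-2\eta}\rfloor$, so that $l_k\ge\delta_n$. By (S10), $D=c\,\theta^{\gamma/(\gamma-1)}$. Choosing $D=a_n=o(r_n)$ gives $\theta=o(\delta_n^{\gamma-1})$. This value is eventually admissible, and $n\theta^2=o(\delta_n^{-2\eta})=o(k)$.

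For (a), take $\eta=0$ and a subsequence on which $\epsilon_n=n^{1/2}a_n$ decreases strictly to zero. Put $\theta_n=(\epsilon_n/n)^{1/2}$ and $t_n=2\epsilon_n^{1/2}/E|h(X)|$. Drop finitely many terms so that $\theta_n,t_n,a_n<1$.

Let $\Psi'$ be the odd, continuous, piecewise linear function with $\Psi'(t_n)=a_n$ and $\Psi'(1)=1$. It is strictly increasing, and $\Psi(t_n)\le a_n$. By (S10), $D\ge\theta_nt_nE|h(X)|-a_n=a_n$, while $n\theta_n^2\to0$. ∎

### S.5 Proof of Theorem 5

**Lemma S.3.** *Suppose $c_1|\omega|_x^2\le\Delta(\omega,x)\le c_2|\omega|_x^2$ for all $\omega$ and all $x\in\mathcal D$. For $x,x'\in\mathcal D$ and $\tau\in(0,1]$,*
$$\Delta(m(x'),x)\le C\,\Delta(m(x'),x'+\tau(x-x')),$$
*where $C$ depends only on $\tau$ and $c_2/c_1$.*

*Proof.* Let $M_t$ and $m_t$ be the objective and its minimizer at $x'+t(x-x')$. Put $\epsilon_0=c_1/(4c_2)$, and take $t'=(1+\epsilon)t\le1$ with $0\le\epsilon\le\epsilon_0$. Affinity gives $M_{t'}=(1+\epsilon)M_t-\epsilon M_0$. With $a=d(m_{t'},m_t)$ and $b=d(m_t,m_0)$,
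$$0\le M_{t'}(m_t)-M_{t'}(m_{t'})\le-c_1a^2+\epsilon_0c_2(a+b)^2.$$
Thus $2a\le a+b$, and $d(m_{t'},m_0)\le2d(m_t,m_0)$.

We reach $1$ from $\tau$ in $k=\lceil\log(1/\tau)/\log(1+\epsilon_0)\rceil$ such steps. The claim follows with $C=4^kc_2/c_1$. ∎

**Part (a).** Fix $x\in\mathcal D$ with $\|x-\mu\|\le2\tau R$. Whp this region contains $\bar x$ and all $x_i^\tau$. On it, $1/2\le s(\cdot,x)\le3/2$.

Put $f_j(\omega)=s(X_j,x)d^2(\omega,Y_j)$. Let $b$ minimize $\tilde M=N^{-1}\sum_jf_j$, and put $\Gamma(x)=\tilde M(m(x))-\tilde M(b)$. By (1),
$$\tilde M(\omega)-\tilde M(b)\ge\tfrac12d^2(\omega,b).\tag{S11}$$

Replace $(X_1,Y_1)$ by an independent copy $(X_1',Y_1')$, and call the new minimizer $b'$. Let $\Lambda$ be the sum of the four distances from $b,b'$ to $Y_1,Y_1'$. Since $d^2(o,b)\le2\tilde M(o)$, and likewise for $b'$, we have $E\Lambda^2\le C$.

Adding (S11) for the two samples gives $d^2(b,b')\le3\Lambda\,d(b,b')/(2N)$. By exchangeability,
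$$E\Gamma(x)\le E\{M(b,x)-\tilde M(b)\}=E\{f_1(b')-f_1(b)\}\le\tfrac32E\{\Lambda\,d(b,b')\}\le C/n.$$

Two uses of (S11) give $\tilde M(\omega)-\tilde M(m(x))\ge|\omega|_x^2/4-2\Gamma(x)$. Estimating the weights changes the left side by $O_P(n^{-1/2})(|\omega|_x+|\omega|_x^2)$. So, uniformly in $\omega$ and in these $x$,
$$\Delta_N(\omega,x)\ge\tfrac18|\omega|_x^2-2\Gamma(x)-O_P(n^{-1}).\tag{S12}$$

Now follow the proof of Theorem 2 with the locations $x_i^\tau$, whose average is still $\bar x$. Quadratic growth gives (S4) whenever $na_n\to\infty$, so (S8) holds. The three terms are bounded as follows.

- By (S12), $\inf_\omega I_1(\omega)\ge-O_P(n^{-1})$.
- Whp the estimated weights are positive, so the fits exist. Applying (S12) to the second part, and then (A6), gives $\operatorname{av}\Delta(\hat m_i,x_i^\tau)=O_P(n^{-1})$. Hence $I_3\le o_P(a_n)$.
- The proof of (S9) used no entropy bound. Together with Lemma S.3 at $x'=\bar x$, it gives $I_2\ge cD-o_P(a_n)$.

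Thus $\inf_\omega T_n(\omega)>0$ whp. ∎

**Part (b).** For $k\ge3$, form a bipartite graph on the nonempty sets $J\subset\{1,\dots,k\}$ and the vectors $y\in\{-1,1\}^k$. Join $J$ to $y$ by an edge of length $\pi/2$ when $\chi_J(y)=1$. The Euclidean cone over a finite graph with no cycle shorter than $2\pi$ is complete and CAT(0) (Bridson and Haefliger, 1999, Theorem II.3.14 and Chapter II.5). Glue the cones for all $k$ at their apex $o$. The result is a separable Hadamard space made of quadrants. Identify each $y$ with the unit point on its ray.

Let $X$ be uniform on $\{-1,0,1\}$ and $\mathcal D=[-1,1]$. For given $k$, $J$ and $\theta\in\{0,1\}$, let $\Pr(Y=y\mid X)$ equal $0$, $2^{-k-1}\{1+\theta\chi_J(y)\}$ and $2^{-k}$ at $X=-1,0,1$, respectively. Put the remaining mass at $o$. Then $M(\cdot,x)$ integrates squared distance against a signed measure $\nu_x$ of mass one, with
$$\nu_x(y)=2^{-k}\{c+e\chi_J(y)\},\qquad c=(1+x)/2,\quad e=\theta/6.$$

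Let $\omega$ lie in the quadrant $(J',y')$, with radius $r$ and coordinate $u\le r$ along $y'$. By the cone metric, $d^2(\omega,y)-r^2-1$ equals $-2u$ for $y=y'$, $2u$ for the other neighbors of $J'$, and $2r$ otherwise. With $e'=e\,1\{J'=J\}$,
$$M(\omega,x)-M(o,x)=r^2+(c-e')r+\{c+e'-4\nu_x(y')\}u.$$
On the other cones the difference is $r^2+2cr$.

Let $b$ be the point at radius $t=(e-c)_+/2$ on ray $J$, so that $M(b,x)-M(o,x)=-t^2$. Since $4\nu_x(y')\le(c+e)/2$,
$$M(\omega,x)-M(b,x)\ge\begin{cases}(r-t)^2+tu\ge d^2(\omega,b)/2,&J'=J,\\ r^2+t^2-rt\ge d^2(\omega,b)/4,&\text{otherwise.}\end{cases}$$
Hence $m(x)=b$, and (A1), (A2) and (A5) hold uniformly with $\gamma=2$.

For $\theta=0$ the null holds. For $\theta=1$ we have $t=1/12$ at $x=-1$ and $t=0$ at $x=0,1$, so $D=1/432$. As in Section S.4, the mixture of the $n$-sample laws over $J$ has chi-square divergence at most $2^n/(2^k-1)$ from the null. Let $k\to\infty$. ∎

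### S.6 Proof of Theorem 6

**Part (a).** By (S6), $P\{T_n(\omega_\oplus)>0\}\le\alpha_1+o(1)$. For $z=\log n$ this follows by monotonicity in $z$. It remains to bound $P\{W_n(\omega_\oplus)>c_*\}$ along any sequence of null laws. At $\omega_\oplus$, both $\|\zeta\|$ and $\|w\|$ are at most $C\{1+d(o,Y)\}$.

Suppose first that $E\|w\|>n^{-2/3}$. Hölder's inequality gives $E\|w\|^2\le C(E\|w\|)^{2/3}$. Chebyshev's inequality then gives $P(\mathbb P'\|w\|\le1/n)\le Cn^{-1/9}$. So $W_n(\omega_\oplus)=0$ whp.

Suppose now that $E\|w\|\le n^{-2/3}$. We have $w_k\pm\zeta_k=\{f(\pm t\mathbf e_k)-f(0)\}/t$. The null hypothesis therefore implies $|Es(X,x)\zeta_k|\le Es(X,x)w_k$ for $P_X$-almost every $x$. Integrating, and using $\int\tilde x\,s(X,x)\,dP_X(x)=\tilde X$, gives
$$\|E\tilde X\zeta_k\|\le CEw_k\le Cn^{-2/3}.$$

Put $V_n=E\hat V$. Then $\|\hat V-V_n\|=O_P(n^{-1/2})=o_P(\kappa_n)$, so $\hat V^{-1}\preceq\{1+o_P(1)\}V_n^{-1}$. Condition on $\hat H$, which we may assume has rank $q$. Let $\Pi_n$ project onto the orthogonal complement of the columns of $V_n^{-1/2}\hat H$. It has rank $pq$, and
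$$W_n(\omega_\oplus)\le\{1+o_P(1)\}\|\Pi_nV_n^{-1/2}\xi\|^2.$$

The summands $V_n^{-1/2}(\tilde X\otimes\zeta)$ have mean $o(n^{-1/2})$, covariance at most $I$, and fourth moment $O(\kappa_n^{-2})$. Take any sequence of values of $\hat H$, and pass to a subsequence on which $\Pi_n$ and these covariances converge. By Lyapunov's theorem, $\Pi_nV_n^{-1/2}\xi$ has a centered Gaussian limit. Its covariance is at most $I$ and has rank at most $pq$, so its squared norm is stochastically at most $\chi^2_{pq}$. This gives the bound $\alpha_2+o(1)$. ∎

**Part (b).** Work first under $P$, where $\bar m=m(x_i)=\omega_\oplus$. Apply Lemma S.2 and (S8) with $a_n=(\log n)/n$. Uniformly in $\omega$,
$$\bar S(\omega)\ge c\,d^2(\omega,\omega_\oplus)-o_P(a_n),\qquad\bar d(\omega)\le d(\omega,\omega_\oplus)+o_P(a_n^{1/2}).$$
Whp $\hat\sigma\le C\bar d$, and eventually $z\le\log n$. So whp $T_n(\omega)>0$ whenever $d(\omega,\omega_\oplus)>n^{-1/3}$.

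The remaining points are of the form $\omega(u)$ with $\|u\|\le Cn^{-1/3}$. All expansions below are uniform over them.

The first-order conditions for minimality at almost every $x$ give $E\{\tilde X\otimes\nabla F(0)\}=0$. By the chain rule, the gradient of $f$ at $v=0$ is $A(u)\nabla F(u)$, where $A$ is a nonrandom $C^2$ matrix function with $A(0)=I$. The derivative of $E\{\tilde X\otimes A(u)\nabla F(u)\}$ at zero is therefore $H$. Its top block is positive definite by (A5), so $H$ has rank $q$.

Let $\xi_0=\sqrt{n'}\,\mathbb P'\{\tilde X\otimes\nabla F(0)\}$. Taylor's theorem and the moment bounds give
$$\xi=\xi_0+\sqrt{n'}Hu+O_P(n^{-1/6}),\qquad\hat H=H+O_P(n^{-1/3}),$$
$$\hat V=V+o_P(1),\qquad\mathbb P'\|w\|=O_P(n^{-2}).$$
Hence whp the statistic is not switched off, and $\xi-\sqrt{n'}\hat Hu=\xi_0+o_P(1)$. Subtracting a vector in the range of $\hat H$ from $\xi$ does not change $W_n$. Thus
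$$W_n(\omega(u))=W_n^0+o_P(1),\qquad W_n^0=\min_b(\xi_0-Hb)^\top V^{-1}(\xi_0-Hb).$$

Differentiability in quadratic mean makes $Q_n^{\otimes n}$ contiguous to $P^{\otimes n}$, so these conclusions also hold under $Q_n$. Since $n'/n\to1$, Le Cam's third lemma gives $\xi_0\Rightarrow N(\vartheta,V)$ under $Q_n$ (van der Vaart, 1998, Lemma 25.14 and Example 6.7). Hence $W_n^0\Rightarrow\chi^2_{pq}(\lambda)$, which proves the lower bound on the power.

If $\alpha_1=0$, then $T_n(\omega_\oplus)\le0$ whp under $P$, and hence under $Q_n$. Rejection then requires $W_n(\omega_\oplus)>c_*$, which gives the matching upper bound. ∎

## References

Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

Cai, L., Guo, X. and Hu, Q. (2026). MATCH: Multiplier-assisted tests for conditional hypotheses in non-Euclidean data. arXiv:2607.02295.

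Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *J. Econometrics* 164.

Escande, P. (2023). On the concentration of the minimizers of empirical risks. arXiv:2304.00809.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kurisu, D., Zhou, Y., Otsu, T. and Müller, H.-G. (2026). COIN: Criterion-based object inference. arXiv:2612.08406.

Liu, X., Zhou, Y. and Xu, W. (2026). Testing the conditional significance of high-dimensional predictors for random objects. arXiv:2612.47555.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.

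Miyazaki, R. (2026). Inference for Fréchet mean sets. arXiv:2610.18646.

Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

Petersen, A., Liu, X. and Divani, A. A. (2021). Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *Ann. Statist.* 49.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electron. J. Statist.* 13.

Song, W., Dubey, P., Müller, H.-G. and Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

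Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, H. and Li, H. (2025). Wasserstein F-tests for Fréchet regression on Bures–Wasserstein manifolds. *J. Mach. Learn. Res.* 26.
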